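# ON THE MEMORY OF OPTIMAL CONTROL LAWS FOR DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

**§ 1. Introduction.** Consider the controlled equation in $R^n$

$$dX(t)=\alpha(t,X(t),U(t))\,dt+\sigma(t,X(t),U(t))\,dB(t),\qquad X(0)=0,\quad 0\le t\le T,\tag{1.1}$$

and the problem of minimizing $E\Phi(X)$, where $\Phi$ is a functional of the whole path. Under convexity and non-degeneracy conditions, Beneš [1] and Nisio [16] obtained optimal controls which are functions of the observed past. Suppose that the cost has the integral form

$$\Phi(X)=\int_0^T e^{-\int_0^t c(s,X(s))ds}F(t,X(t))\,dt+e^{-\int_0^T c(s,X(s))ds}F_0(X(T)).\tag{1.2}$$

Then the present state is enough. This is due to Krylov [13] for non-degenerate systems, and to Haussmann [9] and El Karoui, Huu Nguyen and Jeanblanc-Picqué [4] for degenerate convex ones. Nisio closed her paper with the scalar example $\Phi=X(1)X(2)$, in which no policy $w(X(t))$ is optimal. Two questions are left. Which costs allow Markovian policies? For the other costs, how much of the past must be remembered?

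In §§ 2 and 3 we answer the second question when $n\ge2$, $\sigma$ is the identity, and $\Phi$ is any Borel functional with finite moments of all orders under Wiener measure. Let $S(t)$ be any function of the past which includes $X(t)$.

> *Every system with bounded drift has an optimal policy $w(t,S(t))$ if and only if, for almost all $t$, $S(t)$ determines the remaining cost, as a function of the future path, up to an additive constant and a non-negative factor.*

The necessity holds in a strong form. If the condition fails, then for an open dense set of smooth drifts $b$ and all small $\varepsilon$, such policies lose an amount of order $\varepsilon$ in the system $dX=(b+\varepsilon U)dt+dB$, $|U|\le1$.

In § 4 we deduce, in the same setting, the converse of the classical theorem: Markovian policies are always optimal exactly when $\Phi$ is a discounted Itô integral of functions of $(t,X(t))$. In §§ 5 and 6 the diffusion coefficient is also controlled, $n\ge1$ is arbitrary, and $\Phi$ is bounded and continuous. Markovian policies then reach the infimum of the cost in every smooth uniformly elliptic system exactly when $\Phi$ can be approximated, uniformly on compact sets, by costs of the form (1.2). A final example shows that the result of § 3 is false for $n=1$.

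The earlier results for controlled diffusions that we know give sufficient conditions. Besides the papers above, see Brunick and Shreve [3] for statistics such as the running maximum. Sufficient statistics in control go back to Striebel [18], and the identification of pasts by their effect on all futures goes back to Nerode [15]. In discrete time, Epstein [6] and Bowling, Martin, Abel and Dabney [2] derived discounted sums from axioms on preferences. Marthe, Garivier and Vernade [14] characterized the functionals of the return which dynamic programming can optimize, and Haskell [8] reduced history-dependent preferences to an augmented state.

In the axiomatic arguments one compares arbitrary lotteries over whole futures. The system (1.1) offers no such choice, since its coefficients have no memory and its control acts infinitesimally. The main new step, Lemma 3 of § 3, overcomes this. It extends certain polynomial identities from Markov laws to laws with memory, and it rests on the fact that independent Brownian paths never meet when $n\ge2$.

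We now fix definitions and notation. The control region $\Gamma$ is a compact subset of a Euclidean space. An *admissible control* consists of a filtered probability space, an $n$-dimensional Brownian motion $B$ on it, a progressive $\Gamma$-valued process $U$, and a solution $X$ of (1.1), called the response. We use two classes of systems.

(A 1) $\sigma$ is the identity, and $\alpha$ is bounded, Borel and continuous in $u$.

(A 2) $\alpha$, $\sigma$ and all their derivatives in $(t,x)$ are bounded and continuous in $(t,x,u)$, and $\sigma$ is symmetric and uniformly positive definite.

Let $C$ be the space of continuous paths $[0,T]\to R^n$ starting at $0$, with the uniform norm. Let $P$ be Wiener measure on $C$, $X$ the coordinate process, $\mathfrak B_t$ its completed filtration, and $W^t=X(t+\cdot)-X(t)$. In §§ 2–4 we assume

(A 3) $\Phi$ is Borel and has finite moments of all orders under $P$.

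A *statistic* is a Borel map $S$ from $[0,T]\times C$ to a standard Borel space, such that $S(t,\omega)$ depends only on $\omega|_{[0,t]}$ and has $\omega(t)$ as a component. An *$S$-policy* is an admissible control with $U(t)=w(t,S(t,X))$ for a Borel function $w$. For $S(t)=X(t)$ it is called *Markovian*. The *gap* of $S$ is the infimum of $E\Phi(X)$ over $S$-policies minus the infimum over all admissible controls.

Put $\mathcal H=L^2(C,P)$, and let $\mathcal H_t$ be the subspace of functions of $\eta|_{[0,T-t]}$. Let $\omega*_t\eta$ be the path equal to $\omega$ up to time $t$ and to $\omega(t)+\eta(\cdot-t)$ afterwards. The *residual cost* $V(t,\omega)\in\mathcal H_t$ is the function $\eta\mapsto\Phi(\omega*_t\eta)$ minus its mean. We set it equal to $0$ on the null set where this function is not square integrable. Thus

$$\Phi=E(\Phi\mid\mathfrak B_t)+V(t)(W^t)\quad\text{a.s.},\tag{1.3}$$

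and $M(t)=|V(t)|$ is the conditional standard deviation of $\Phi$.

We say that $S$ *determines the direction* of a process $Z$ with values in a Hilbert space if, for almost all $t$, $Z(t)=|Z(t)|e$ a.s. with an $S(t)$-measurable $e$. For integrable $Z(t)$ this is equivalent to $E|E(Z(t)\mid S(t))|=E|Z(t)|$. Conditional expectations given $S(t)$ are always taken jointly Borel in $(t,S(t))$, by conditioning on the product space $[0,T]\times C$.

**§ 2. Synthesis from a statistic.** In this section $n\ge1$.

**THEOREM 1.** *Assume* (A 3). *If $S$ determines the direction of $V$, then every system satisfying* (A 1) *has an $S$-policy which is optimal among all admissible controls.*

We use the standard verification by a backward equation [5]. Put $H(t,x,z)=\min_{u\in\Gamma}\alpha(t,x,u)\cdot z$. This function is Lipschitz and positively homogeneous in $z$. By Pardoux and Peng [17], the equation

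$$Y(t)=\Phi+\int_t^TH(r,X(r),Z(r))\,dr-\int_t^TZ(r)\cdot dX(r)\tag{2.1}$$

has a unique square integrable adapted solution under $P$.

**LEMMA 1.** *Let $Z$ be any progressive process with $E\int_0^T|Z|^2dt<\infty$. Suppose that for almost all $t$ we have $Z=m(t)Z'$ a.e. on $[t,T]\times C$, where $m(t)$ is real and $\mathfrak B_t$-measurable and $Z'(r)$ is a measurable function of $(r,S(t),W^t)$. Then, for almost all $t$, $Z(t)=m(t)z$ with an $S(t)$-measurable $z$.*

*Proof.* Since $W^t$ is independent of $\mathfrak B_t$,

$$E\Big(\frac1h\int_t^{t+h}Z(r)\,dr\Bigm|\mathfrak B_t\Big)=m(t)z_h$$

with an $S(t)$-measurable $z_h$. By Lebesgue's differentiation theorem in $L^2(P)$, the left side tends to $Z(t)$ for almost all $t$. Take a sequence $h\to0$ along which the convergence is almost sure. Let $z$ be the limit of $z_h$ where it exists, and $0$ elsewhere. Then $Z(t)=m(t)z$.

**LEMMA 2.** *Suppose that for almost all $t$ we have $V(t)=m(t)\Psi$, where $m(t)$ is real and $\mathfrak B_t$-measurable and $\Psi$ is an $S(t)$-measurable element of the unit ball of $\mathcal H_t$. If $m(t)\ge0$, or if $H$ is linear in $z$, then the solution $Z$ of* (2.1) *satisfies the conclusion of Lemma 1.*

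*Proof.* Fix such a $t$. By (1.3), $\Phi=A+m\Psi(W^t)$ with $A=E(\Phi\mid\mathfrak B_t)$ and $m=m(t)$. Let $(Y',Z')$ solve (2.1) on $[t,T]$ with terminal value $\Psi(W^t)$. Since $X(t)$ is a component of $S(t)$, every Picard iterate for this equation is a function of $(r,S(t),W^t)$. Hence so is $Z'$.

By the homogeneity of $H$, the pair $(A+mY',mZ')$ solves (2.1) on $[t,T]$ with terminal value $\Phi$. Multiply this pair and $(Y,Z)$ by the indicator of $\{|A|+|m|\le j\}$, apply uniqueness, and let $j\to\infty$. We get $Z=mZ'$, and Lemma 1 applies.

*Proof of Theorem 1.* Take any admissible control. The Girsanov transformation which removes the drift makes its response a Brownian motion, so (2.1) holds along the response. The density of the original measure is square integrable, so $(\int|Z|^2dt)^{1/2}$ is integrable under it. Hence

$$E\Phi(X)=Y(0)+E\int_0^T\big[\alpha(t,X,U)\cdot Z-H(t,X,Z)\big]dt\ \ge\ Y(0).\tag{2.2}$$

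By Lemma 2 with $m=M$, $Z(t)$ is a non-negative multiple of $z(t,S(t))=E(Z(t)\mid S(t))$, the expectation being under $P$. Choose a Borel function $w(t,S(t))$ which minimizes $\alpha(t,X(t),u)\cdot z(t,S(t))$ over $u\in\Gamma$. It has a response by Girsanov's theorem, and it gives equality in (2.2). This completes the proof.

**§ 3. The least sufficient statistic.** Let $\mathcal D$ be the Fréchet space of smooth maps $b:[0,T]\times R^n\to R^n$ which are bounded together with all their derivatives. For $b\in\mathcal D$ and $\varepsilon>0$, let $g(b,\varepsilon)$ be the gap of $S$ in the system

$$dX(t)=\big(b(t,X(t))+\varepsilon U(t)\big)dt+dB(t),\qquad |U(t)|\le1.\tag{3.1}$$

**THEOREM 2.** *Let $n\ge2$ and assume* (A 3). *The limit $\kappa(b)=\lim_{\varepsilon\to0}g(b,\varepsilon)/\varepsilon$ exists. If $S$ does not determine the direction of $V$, then $\{b;\ \kappa(b)>0\}$ is open and dense in $\mathcal D$.*

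For a bounded Borel drift $b(t,x)$, let $L^b$ be its Girsanov density and put $P^b=L^bP$. Let $(Y^b,Z^b)$ solve (2.1) with $H=b\cdot z$. Then $Y^b(t)=E^b(\Phi\mid\mathfrak B_t)$, and $E^b\int_0^T|Z^b|^2dt$ is the variance of $\Phi$ under $P^b$.

**LEMMA 1.** *We have $g(b,\varepsilon)=\varepsilon\kappa(b)+O(\varepsilon^2)$, where*

$$\kappa(b)=E^b\int_0^T\Big(|Z^b(t)|-\big|E^b(Z^b(t)\mid S(t))\big|\Big)dt.$$

*The function $\kappa$ is continuous on $\mathcal D$. It vanishes at $b$ if and only if $S$ determines the direction of $Z^b$.*

*Proof.* As in (2.2), every admissible control of (3.1) satisfies

$$E\Phi(X)=E^b\Phi+\varepsilon E\int_0^TU\cdot Z^b\,dt.$$

Remove the drift $\varepsilon U$ by a Girsanov transformation, and call the new expectation $\tilde E$. Under it $X$ has law $P^b$. The density of the original measure differs from $1$ by $O(\varepsilon)$ in $L^2$. So replacing $E$ by $\tilde E$ in the last term causes an error $O(\varepsilon^2)$, uniformly in $U$ and in uniformly bounded $b$.

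The infimum of $\tilde E\int U\cdot Z^b\,dt$ over all controls is $-E^b\int|Z^b|dt$. Over $S$-policies it is $-E^b\int|E^b(Z^b(t)\mid S(t))|dt$. This proves the expansion and the last assertion.

A Girsanov transformation from one drift $b$ to another leaves $(X,U)$ unchanged. It shows that $g(\cdot,\varepsilon)$ is continuous in the uniform norm. Since the remainder is uniform, $\kappa$ is continuous.

Disintegrate $dt\times P$ with respect to $(t,S(t,\omega))$, and take two conditionally independent copies of $\omega$. This gives a finite measure $\mu$ on triples $(t,\omega,\omega')$. Both $(t,\omega)$ and $(t,\omega')$ have law $dt\times P$, and $S(t,\omega)=S(t,\omega')$ a.e. In particular $\omega(t)=\omega'(t)$, and we call this point $x$.

In the next three lemmas, $\pi(z,z')=\sum\pi_{ij}z_iz'_j$ is a bilinear form on $R^n$ whose coefficients are bounded Borel functions of $(t,\omega,\omega')$. For an $R^n$-valued process $Z$, write $\pi[Z]=\pi(Z(t,\omega),Z(t,\omega'))$. We assume that

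$$\pi[Z^b]=0\quad\mu\text{-a.e., for each $b$ in a non-empty open set }O\subset\mathcal D.\tag{3.2}$$

For $F\in L^2(P)$ write $F=EF+\int_0^T\nabla_tF\cdot dX(t)$, and put $J_tF=(E(F\mid\mathfrak B_t),\nabla_tF)$. The operator $J$ is bounded from $L^2(P)$ to $L^2(dt\times P)$. For $G\in L^4(P)$ put

$$Q_t(G)=E(G\mid\mathfrak B_t)\,\nabla_t(\Phi G)-E(\Phi G\mid\mathfrak B_t)\,\nabla_tG,\qquad\Delta(G)=\pi[Q(G)].$$

Thus $\Delta$ is a homogeneous polynomial of degree four in $G$. It is continuous from $L^4(P)$ to convergence in $\mu$-measure.

**LEMMA 2.** *$\Delta(G)=0$ $\mu$-a.e. for every finite product $G=\prod_i\exp\psi_i(X(r_i))$ with $\psi_i\in C_c^\infty(R^n)$.*

*Proof.* Put $L(t)=E(L^b\mid\mathfrak B_t)$. Itô's formula gives $\nabla_tL^b=L(t)b$ and $\nabla_t(\Phi L^b)=L(t)(Z^b+Y^bb)$. Hence $Q_t(L^b)=L(t)^2Z^b(t)$, and $\Delta(L^b)=0$ for $b\in O$.

Fix $b_0\in O$ and $b_1\in\mathcal D$, and put $b_\theta=b_0+\theta(b_1-b_0)$. The exponential formula for $L^{b_\theta}$ defines an entire function of $\theta$ with values in $L^4(P)$. So $JL^{b_\theta}$ and $J(\Phi L^{b_\theta})$ are power series $\sum a_j\theta^j$ with $\sum\|a_j\|_2R^j<\infty$ for every $R$. At almost every point these series converge for all $\theta$. Therefore $\Delta(L^{b_\theta})$ has a version which is entire in $\theta$ at $\mu$-almost every point. It vanishes at $\theta=1/j$ for large $j$, hence at $\theta=1$. Thus $\Delta(L^b)=0$ for all $b\in\mathcal D$. By bounded approximation almost everywhere, the same holds for all bounded Borel $b$.

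For the given $G$,

$$E(G\mid\mathfrak B_t)=h(t,X(t))\prod_{r_i\le t}\exp\psi_i(X(r_i)),$$

where $h$ is bounded away from $0$ and has bounded gradient in $x$. So $G=(EG)L^b$ with $b=\operatorname{grad}\log h$, and the lemma follows.

**LEMMA 3.** *Let $0<s<T$, and let $G$ be any bounded Borel function of $X|_{[s,T]}$. Then $\Delta(G)=0$ $\mu$-a.e. on $\{t<s\}$.*

*Proof.* It is enough to work on $\{t<s'\}$, where $s'<s$. Let $\nu$ be the $\sigma$-finite law of a Brownian path $q$ on $[s,T]$ whose initial point has Lebesgue measure as its distribution. For $F=\Phi$ or $F=1$,

$$E(FG\mid\mathfrak B_{s'})=\int G(q)K_F(q)\,\nu(dq),\qquad K_F(q)=\phi(q(s)-X(s'))\,E\big(F\mid\mathfrak B_{s'},\ X|_{[s,T]}=q\big),$$

where $\phi$ is the centered Gaussian density with covariance $(s-s')I$. By Jensen's inequality,

$$\int(1+|q(s)|)^{n+1}\|K_F(q)\|_2^2\,\nu(dq)\le(\sup\phi)\,E\big[(1+|X(s)|)^{n+1}F^2\big]<\infty.$$

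Schwarz's inequality then gives $\int\|K_F(q)\|_2\,\nu(dq)<\infty$. So the integral above is a Bochner integral in $L^2(P)$, and it commutes with $J$. For $t<s'$ we obtain

$$J_t(FG)=\int G(q)\,J_tK_F(q)\,\nu(dq),$$

with a jointly measurable kernel which is $\nu$-integrable for almost all $(t,\omega)$. Consequently

$$\Delta(G)=\int G(q_1)G(q_2)G(q_3)G(q_4)\,\delta(q_1,\dots,q_4)\,d\nu^4\qquad\mu\text{-a.e.}\tag{3.3}$$

Here $\delta\in L^1(\nu^4)$ depends on $(t,\omega,\omega')$ but not on $G$.

Let $\psi$ range over a countable, uniformly dense subset of $C_c^\infty(R^n)$, and let $r$ range over the rationals of $(s,T)$. Let $\Pi(q_1,\dots,q_4)$ be the sequence of all the numbers $\sum_i\psi(q_i(r))$. The products $G$ of Lemma 2 formed with these $\psi$ and $r$ are countable in number. So, outside one $\mu$-null set, the integral in (3.3) vanishes for all of them. The corresponding functions $\prod_iG(q_i)$ include $1$, are closed under multiplication, and generate the same $\sigma$-algebra as $\Pi$. By the monotone class theorem, $\delta$ is orthogonal to every bounded Borel function of $\Pi$.

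Let $D$ be the Borel set of quadruples with $q_i(r)\ne q_j(r)$ for all $i\ne j$ and all $r\in[s,T]$. Since $n\ge2$, points are polar, and the complement of $D$ is $\nu^4$-null. Suppose that two quadruples of $D$ have the same image under $\Pi$. They occupy the same four points at every rational time, and hence at every time. The permutation which matches them is locally constant in time, and therefore constant. What is excluded here is the exchange of paths at a meeting point used by Karlin and McGregor [11].

So $\Pi$ is injective on the part of $D$ where $q_1(s),\dots,q_4(s)$ are in lexicographic order. By the Lusin–Souslin theorem [12, § 15.A], it has a Borel inverse there. Hence every bounded symmetric Borel function agrees on $D$ with a bounded Borel function of $\Pi$. This applies to $\prod_iG(q_i)$ for our arbitrary $G$, so (3.3) vanishes.

**LEMMA 4.** *Let $G_1,\dots,G_n\in\mathcal H$, and put $v(t)=(\langle V(t),G_j\rangle)_{j\le n}$. Then $\pi[v]=0$ $\mu$-a.e.*

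*Proof.* By density we may take the $G_j$ bounded. Fix $s\in(0,T)$. Let $G_j^s$ be the projection of $G_j$ on $\mathcal H_s$, centered and evaluated at $W^s$. It is bounded, and $v_j(s)=E(\Phi G_j^s\mid\mathfrak B_s)$. Apply Lemma 3 to

$$G=1+\theta\sum_jG_j^s\sin\lambda X_j(s).$$

We have $E(G\mid\mathfrak B_s)=1$. So for $t<s$,

$$Q_t(G)=\nabla_t\Phi+\theta\nabla_tF_\lambda,\qquad F_\lambda=\sum_jv_j(s)\sin\lambda X_j(s).$$

The coefficient of $\theta^2$ in $\Delta(G)$ must vanish. Thus $\pi[\nabla F_\lambda]=0$ a.e. on $\{t<s\}$.

Put $R_\lambda(t)=\lambda e^{-\lambda^2(s-t)/2}\big(v_j(s)\cos\lambda X_j(t)\big)_{j\le n}$. We claim that

$$E\int_0^s|\nabla_tF_\lambda-R_\lambda(t)|^2dt\to0\qquad(\lambda\to\infty).\tag{3.4}$$

Both terms are linear in $v(s)\in L^2(\mathfrak B_s)$, with operator norms bounded uniformly in $\lambda$. So it is enough to prove (3.4) when $v(s)$ is replaced by a $\mathfrak B_r$-measurable vector, $r<s$. In that case the two terms agree on $(r,s)$. On $(0,r)$ both have norm $O(e^{-\lambda^2(s-r)/2})$. This proves (3.4).

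It follows that $\int_{t<s}|\pi[R_\lambda]|\,d\mu\to0$, boundedly in $s$. Integrate in $s$, and replace $v(s)$ by $v(t)$ in $R_\lambda$. The error is at most a constant times

$$\iint_{t<s}\lambda^2e^{-\lambda^2(s-t)}\|v(s)-v(t)\|_2\,dt\,ds,$$

which tends to $0$ by the continuity of translations in $L^1$. Since $\int_t^T\lambda^2e^{-\lambda^2(s-t)}ds\to1$ boundedly, we get

$$\int\Big|\sum_{i,j}\pi_{ij}\,v_i(t,\omega)v_j(t,\omega')\cos\lambda x_i\cos\lambda x_j\Big|\,d\mu\to0.\tag{3.5}$$

Put $\rho(y)=2+4\sum_{k<l}\cos y_k\cos y_l$. For all $i,j$, the trigonometric polynomial $\rho(y)\cos y_i\cos y_j$ has constant term $1$. Multiply the sum in (3.5) by the bounded function $\rho(\lambda x)\operatorname{sgn}\pi[v]$, and integrate. The result tends to $0$ by (3.5). On the other hand, $x$ has a density under $\mu$, so by the Riemann–Lebesgue lemma the result tends to $\int|\pi[v]|\,d\mu$. This proves the lemma.

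*Proof of Theorem 2.* By Lemma 1 the set $\{\kappa>0\}$ is open. Suppose that it is not dense. Then $S$ determines the direction of $Z^b$ for all $b$ in a non-empty open set $O$. We show that $S$ determines the direction of $V$.

Condition (3.2) holds for $\pi(z,z')=z_1z_2'-z_2z_1'$. Apply Lemma 4 with $G_1,G_2$ ranging over an orthonormal basis of $\mathcal H$. We find that $V(t,\omega)$ and $V(t,\omega')$ are linearly dependent $\mu$-a.e. So, for almost all $t$, the operator $E(V(t)\otimes V(t)\mid S(t))$ has rank at most one. Let $\Psi$ be the normalized image of the first basis vector which it does not annihilate, or $0$ if there is none. Then $V(t)=m(t)\Psi$ with $m(t)=\langle V(t),\Psi\rangle$.

It remains to control the sign of $m$. Let $N$ be the set where $\langle V(t,\omega),V(t,\omega')\rangle<0$. On $N$ we have $m(t,\omega)m(t,\omega')<0$ a.e. For $b\in O$, Lemma 2 of § 2 gives $Z^b(t)=m(t)z$ with an $S(t)$-measurable $z$. Since $S$ determines the direction of $Z^b$,

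$$0\le Z^b(t,\omega)\cdot Z^b(t,\omega')=m(t,\omega)m(t,\omega')|z|^2.$$

Hence $z=0$ a.e. on $N$. So (3.2) also holds for $\pi(z,z')=1_Nz_1z_1'$. By Lemma 4, $\langle V(t,\omega),G\rangle\langle V(t,\omega'),G\rangle=0$ a.e. on $N$ for every basis vector $G$. Summing over the basis gives $\mu(N)=0$. Thus, given $S(t)$, the factor $m(t)$ does not take both signs. This completes the proof of Theorem 2.

**COROLLARY.** *Let $n\ge2$ and assume* (A 3). *Every system satisfying* (A 1) *has an optimal $S$-policy if and only if $S$ determines the direction of $V$.*

For instance, let $T=2$ and $\Phi=X_1(1)X_1(2)$. For $t<1$, $V(t)$ is a function of $X(t)$. For $t>1$, it is $X_1(1)$ times a fixed element of $\mathcal H$. So the sign of $X_1(1)$, which Nisio's optimal control uses, is exactly what has to be remembered.

APPLICATION TO COSTS WITH DELAY. Let $n\ge2$, $T>2h>0$ and $\Phi=\int_h^TX(r)\cdot X(r-h)\,dr$. For $h<t<T-h$ and $\omega(t)=x$, the function $V(t,\omega)$ is, up to a constant,

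$$\eta\mapsto\int_t^{t+h}\omega(r-h)\cdot\eta(r-t)\,dr+\int_{t+h}^T(x+\eta(r-t))\cdot(x+\eta(r-h-t))\,dr.$$

Its quadratic part is non-zero and does not depend on $\omega$. So two such functions with the same $x$ are proportional only if they are equal, and then the two paths agree on $[t-h,t]$. Hence a statistic which suffices for all systems (A 1) must determine the whole segment $X|_{[t-h,t]}$ for almost all such $t$. In particular, no finite set of past values or moving averages suffices.

**§ 4. Markovian policies and integral forms.** We now take $S(t)=X(t)$ and find the costs explicitly. Let $f,k$ be $R^n$-valued and $c$ real Borel functions of $(t,x)$, evaluated along $(t,X(t))$. Put

$$\zeta=\sup\Big\{t\le T;\ \int_0^t(|f|^2+|k|^2+|c|)\,ds<\infty\Big\}.$$

We call $\Phi$ a *discounted Itô integral* if, for some such $f,k,c$,

$$\Phi=\text{const}+\int_0^\zeta\exp\Big(\int_0^tk\cdot dX-\int_0^tc\,ds\Big)f(t,X(t))\cdot dX(t)\quad P\text{-a.s.},\tag{4.1}$$

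the integrand being a.s. square integrable on $[0,\zeta)$.

**THEOREM 3.** *Assume* (A 3). *For $n\ge1$ the following are equivalent.*

(a) *$X$ determines the direction of $V$.*

(b) *$\Phi$ is a discounted Itô integral.*

(c) *For every $t\in(0,T)$ we have $\Phi=A+m\Psi$ a.s., where $A$ and $m\ge0$ are $\mathfrak B_t$-measurable and $\Psi$ is a measurable function of $X|_{[t,T]}$.*

*For $n\ge2$ they are also equivalent to*

(d) *Every system satisfying* (A 1) *has an optimal Markovian policy.*

*Proof.* The equivalence of (a) and (d) is the Corollary of § 3.

Assume (a). We may suppose that $\Phi$ is not a.s. constant. Put $Z=\nabla\Phi$, and take the continuous version of $M(t)^2=E(\Phi^2\mid\mathfrak B_t)-E(\Phi\mid\mathfrak B_t)^2$. Then

$$dM^2=K\cdot dX-|Z|^2dt$$

with a square integrable $K$. For almost all $t$ we have $\Phi=A+M(t)\Psi$, where $A$ is $\mathfrak B_t$-measurable and $\Psi$ is a square integrable function of $(X(t),W^t)$. For $r\ge t$ this gives

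$$E(\Phi\mid\mathfrak B_r)=A+M(t)E(\Psi\mid\mathfrak B_r),\qquad M(r)^2=M(t)^2\operatorname{Var}(\Psi\mid\mathfrak B_r).$$

So Lemma 1 of § 2 applies to $Z$ with $m=M$, and to $K$ with $m=M^2$. We obtain

$$Z=M\,z(t,X(t)),\qquad K=2M^2k(t,X(t)).$$

The functions $z$ and $k$ can be taken Borel, as quotients of conditional expectations given $X(t)$.

Let $\zeta_0$ be the first zero of $M$. We have $0<\zeta_0\le T$, since $M(0)>0=M(T)$. The non-negative supermartingale $M^2$ stays at $0$ after $\zeta_0$, so $Z=0$ there. Before $\zeta_0$, Itô's formula gives

$$M(t)=M(0)\exp\Big(\int_0^tk\cdot dX-\int_0^tc\,ds\Big),\qquad c=|k|^2+\tfrac12|z|^2.$$

The integral $\int_0^tc\,ds$ is finite for $t<\zeta_0$. It is a.s. infinite for $t=\zeta_0$, because otherwise the exponent would have a finite limit. With $f=M(0)z$ we therefore have $\zeta=\zeta_0$, and (4.1) holds.

Assume (b). Let $\Psi$ be the integral in (4.1) with every lower limit $0$ replaced by $t$, also in the definition of $\zeta$. Put $\Psi=0$ where this integral does not converge. Let $m$ be the exponential factor at time $t$ on $\{t<\zeta\}$, and $0$ elsewhere. Let $A$ be the right side of (4.1) stopped at $t\wedge\zeta$. Then (c) holds.

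Assume (c). For given $X(t)$, regard $\Psi$ as a function of $W^t$. It is square integrable a.s. on $\{m>0\}$. Let $\Psi^\circ$ be its centered version, or $0$ when it is not square integrable. Then $V(t)=m\Psi^\circ$, and $\Psi^\circ$ is a function of $X(t)$. This gives (a) and completes the proof.

**§ 5. Continuous costs.** From now on $\Phi$ is bounded and continuous on $C$, and $\|\Phi\|=\sup|\Phi|$. Let $0<t<T$. A *past* at $(t,x)$ is a continuous path $p$ on $[0,t]$ from $0$ to $x$. A *future* at $(t,x)$ is a continuous path $q$ on $[t,T]$ starting at $x$. Their concatenation is written $pq$.

A line in the plane is *rising* if its slope is in $[0,\infty]$. We call $\Phi$ *recursive* if, for any two pasts $p,p'$ at the same $(t,x)$, all the points

$$\Lambda(q)=(\Phi(pq),\Phi(p'q))\tag{5.1}$$

lie on one rising line. Equivalently, whenever $\Phi(p\,\cdot)$ is not constant, $\Phi(p'\cdot)$ is a non-decreasing affine function of it. It is enough to test three futures at a time, and the condition on three points is closed.

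**THEOREM 4.** *Let $n\ge1$, and let $\Phi$ be bounded and continuous. The following are equivalent.*

(i) *Markovian policies have gap zero in every system satisfying* (A 2).

(ii) *$\Phi$ is recursive.*

(iii) *On every compact subset of $C$, $\Phi$ is a uniform limit of functionals* (1.2) *with bounded smooth $c,F,F_0$.*

In the three lemmas of this section $\Phi$ is recursive. The aim is to show that, at most times, a quick detour to the origin hardly changes $\Phi$. Lemma 1 is an affine analogue of a familiar argument for additive functionals of continuous functions; compare [20].

Call $(s,x)$ *live* if $\Phi(p\,\cdot)$ is not constant for some past $p$ at $(s,x)$. Let $O$ be an open ball. A *move* in $O$ on $[a,b]$ is a pair of paths $\omega,\omega'$ which agree outside $(a,b)$ and both lie in $O$ during $[a,b]$. Its *size* is $|\Phi(\omega)-\Phi(\omega')|$.

**LEMMA 1.** *Every live point has a neighbourhood $I\times O$, with $I$ an open interval and $O$ an open ball, such that the total size of any family of moves in $O$ on disjoint closed subintervals of $I$ is bounded by one constant.*

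*Proof.* Take two paths $\xi^0,\xi^1$ through the live point $(s,x)$ which agree up to $s$ and satisfy $\Phi(\xi^1)>\Phi(\xi^0)$. After a small common change of time, both equal $x$ on the closure of an open interval $I\ni s$. By continuity there are a ball $O$ around $x$ and $c_0>0$ such that the difference of the costs stays at least $c_0$ when the same loop in $O$ is inserted on $I$ in both paths. Put $R=2\|\Phi\|/c_0$.

Consider moves on disjoint intervals $[a_j,b_j]\subset I$, $j=1,\dots,N$, in increasing order. Let $\eta_j,\eta_j'$ be their pieces on $[a_j,b_j]$. For $A\subset\{1,\dots,N\}$, form the loop which uses $\eta_j'$ for $j\in A$ and $\eta_j$ otherwise, and is linear in between. Inserting it in $\xi^i$ gives a path $\xi_A^i$. Put $y_A^i=\Phi(\xi_A^i)$.

Let $p_j$ and $p_j'$ be the restrictions of $\xi^0_\emptyset$ and $\xi^0_{\{j\}}$ to $[0,b_j]$. Since $\Phi(p_j\cdot)$ is not constant, $\Phi(p_j'\cdot)=\lambda_j(\Phi(p_j\cdot))$ for an affine map $\lambda_j(y)=d_j+m_jy$. For $A=\{j_1<\dots<j_k\}$ it follows that

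$$y_A^i=\lambda_{j_1}\circ\dots\circ\lambda_{j_k}(y_\emptyset^i),\qquad i=0,1.$$

Since $c_0\le y_A^1-y_A^0\le2\|\Phi\|$, the slope and the constant term of this composition satisfy

$$R^{-1}\le\prod_{j\in A}m_j\le R,\qquad\Big|\sum_{j\in A}d_j\prod_{l\in A,\ l<j}m_l\Big|\le(1+R)\|\Phi\|.$$

Choose $A$ according to the signs of $\log m_j$, and then according to the signs of $d_j$. We see that $\sum|m_j-1|$ and $\sum|d_j|$ are bounded in terms of $R$ and $\|\Phi\|$.

Write the $j$-th move as $(p\eta_jq,\,p\eta_j'q)$, and let $\bar p=\xi_\emptyset^0|_{[0,a_j]}$. The function $\Phi(\bar p\,\cdot)$ has oscillation at least $c_0$. So $\Phi(p\,\cdot)$ is an affine function of it with slope at most $R$. Hence the size of the move is at most

$$R\,|\Phi(p_j'q)-\Phi(p_jq)|\le R\big(|d_j|+\|\Phi\|\,|m_j-1|\big).$$

This proves the lemma.

Call a ball $O$ *quiet at $s$* if the supremum of the sizes of all moves in $O$ on subintervals of $[s-\delta,s+\delta]$ tends to $0$ with $\delta$.

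**LEMMA 2.** *For all but countably many $s\in(0,T)$, the balls quiet at $s$ cover $R^n$.*

*Proof.* Cover the live points by countably many of the sets $I\times O$ of Lemma 1. For each of them, and each $j$, the limit of the above supremum exceeds $1/j$ at only finitely many $s\in I$. Discard all these times. Discard also $s^*$, the supremum of the times of live points, taken as $0$ if there are none. For a remaining $s$, every $x$ with $(s,x)$ live lies in a quiet ball.

If $s>s^*$, then $\Phi$ depends only on the path up to a time before $s$, and all balls are quiet. Let $s<s^*$. The set of $x$ with $(s,x)$ live is non-empty, and it is open by continuity. We show that it is all of $R^n$.

Otherwise there is a segment $[y_0,y]$ on which $y$ is the only point that is not live at time $s$. Choose points $y_j$ moving monotonically along it to $y$, such that $y_j$ and $y_{j+1}$ lie in a common quiet ball. Take two paths through $(s,y_0)$ which agree up to $s$ and whose costs differ by $d>0$. For $j=0,1,\dots$, add to both the function

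$$(y_{j+1}-y_j)\,(1-|t-s|/\delta_j)^+.$$

If $\delta_j$ is small enough, this step is, for each path, a move in that quiet ball, and its size is less than $2^{-j-3}d$. Since $\sum|y_{j+1}-y_j|<\infty$, the paths converge uniformly. The limits agree up to $s$, pass through $(s,y)$, and have costs differing by at least $d/2$. So $(s,y)$ is live, which is a contradiction.

**LEMMA 3.** *For every compact $K\subset C$ and $\varepsilon>0$ there is a functional*

$$\tilde\Phi(\omega)=\sum_{k=1}^Na_k(\omega(t_k))\prod_{j<k}m_j(\omega(t_j)),\qquad0<t_1<\dots<t_N<T,\tag{5.2}$$

*with $\|\tilde\Phi\|\le\|\Phi\|$ and $|\tilde\Phi-\Phi|\le\varepsilon$ on $K$. Here $m_k\ge0$, and $a_k,m_k$ are smooth and bounded with all their derivatives.*

*Proof.* Choose $\rho>0$ so that $|\Phi(\omega')-\Phi(\omega)|\le\varepsilon/2$ whenever $\omega\in K$ and $\|\omega'-\omega\|\le3\rho$. Choose $0=s_0<\dots<s_N=T$ so that paths of $K$ oscillate by at most $\rho$ on each $[s_{k-1},s_k]$, and so that Lemma 2 holds at $s_1,\dots,s_{N-1}$. Let $t_k$ be the midpoint of $[s_{k-1},s_k]$. Take a finite set $D\subset R^n$ and a smooth partition of unity $(\chi_z)_{z\in D}$ on $R^n$, with bounded derivatives. We require that $|x-z|\le\rho$ whenever $\chi_z(x)>0$ and $x$ is a value of a path of $K$.

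For $\mathbf z=(z_1,\dots,z_N)\in D^N$ and small $\delta$, define two paths. The path $\xi_{\mathbf z}$ goes linearly from $0$ to $z_1$ on $[0,\delta]$, and from $z_k$ to $z_{k+1}$ on $[s_k-\delta,s_k+\delta]$, $1\le k<N$. Elsewhere it is constant. The path $\xi'_{\mathbf z}$ is the same, except that on $[s_k-\delta,s_k+\delta]$ it goes linearly from $z_k$ to $0$, reached at time $s_k$, and then to $z_{k+1}$.

We compare their costs, changing one window at a time. Rescale the window around $s_k$ to $[-1,1]$. There $\xi_{\mathbf z}$ and $h=\xi'_{\mathbf z}-\xi_{\mathbf z}$ are Lipschitz functions independent of $\delta$. Cover the convex hull of $D\cup\{0\}$ by finitely many balls quiet at $s_k$. Let $(\theta_i)$ be a continuous partition of unity on $[-1,1]$, supported by short intervals. Add the functions $h\theta_i/L$ one after another, and repeat this round $L$ times.

If the intervals are short and $L$ is large, each step is a move in one of the balls, by Lebesgue's covering lemma. The number of steps does not depend on $\delta$. So for small $\delta$,

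$$|\Phi(\xi'_{\mathbf z})-\Phi(\xi_{\mathbf z})|\le\varepsilon/2\qquad\text{for all }\mathbf z\in D^N.\tag{5.3}$$

The piece of $\xi'_{\mathbf z}$ on $[s_{k-1},s_k]$ depends only on $z_k$, and the pieces join at the origin. For $1\le k<N$ choose a past $p_k$ at $(s_k,0)$, with $\Phi(p_k\cdot)$ not constant if this is possible. Let $\phi_{k+1}(z_{k+1},\dots,z_N)$ be the cost of $p_k$ followed by $\xi'_{\mathbf z}|_{[s_k,T]}$, and put $\phi_1(\mathbf z)=\Phi(\xi'_{\mathbf z})$. Recursiveness at $(s_k,0)$ gives

$$\phi_k=a_k^\circ(z_k)+m_k^\circ(z_k)\,\phi_{k+1},\qquad m_k^\circ\ge0.$$

Put $a_N^\circ=\phi_N$ and $m_N^\circ=0$. Define $a_k=\sum_za_k^\circ(z)\chi_z$ and $m_k=\sum_zm_k^\circ(z)\chi_z$. Then (5.2) becomes

$$\tilde\Phi(\omega)=\sum_{\mathbf z}\Phi(\xi'_{\mathbf z})\prod_k\chi_{z_k}(\omega(t_k)).$$

This is an average of values of $\Phi$, so $\|\tilde\Phi\|\le\|\Phi\|$. If $\omega\in K$, every $\mathbf z$ with positive weight satisfies $\|\xi_{\mathbf z}-\omega\|\le3\rho$. Together with (5.3), this proves the lemma.

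*Proof of Theorem 4.* The functionals (1.2) are recursive, and the condition is closed. So (iii) implies (ii).

Assume (ii). To prove (iii) it is enough, by Lemma 3, to approximate (5.2). Adding a small constant to each $m_k$, we may suppose that $\inf m_k>0$. Take smooth probability densities $\rho_k(t)$ with disjoint supports near $t_k$, and put $F_0=0$,

$$c(t,x)=-\sum_k\rho_k(t)\log m_k(x),\qquad F(t,x)=\sum_k\rho_k(t)\,a_k(x)\Big/\int_0^1m_k(x)^\theta d\theta.$$

For a path equal to $\omega(t_k)$ on the support of each $\rho_k$, (1.2) equals (5.2). As the supports shrink, equicontinuity gives uniform convergence on compact sets. This proves (iii).

Next we derive (i) from (ii). The laws of all responses of a given system are tight. So by Lemma 3 it is enough to treat (5.2). We use two known results.

* Under (A 2), the Bellman equation
$$\partial_tv+\min_{u\in\Gamma}\Big(\tfrac12\operatorname{tr}(\sigma^2D^2v)+\alpha\cdot Dv\Big)=0$$
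has a solution in $C_b^{1,2}$ for every terminal value in $C_b^3$ [7, Theorem IV.4.2].
* A stochastic equation with bounded Borel coefficients and symmetric, uniformly positive definite diffusion coefficient has a weak solution [13, Theorem 2.6.1].

Put $t_0=0$ and $v_{N+1}=0$. Going backwards, let $v_k$ solve the Bellman equation on $[t_{k-1},t_k]$, with a $C_b^3$ terminal value uniformly within $\varepsilon$ of $a_k+m_kv_{k+1}(t_k,\cdot)$. Let $w(t,x)$ be a Borel minimizer in these equations, and let it be constant after $t_N$. Put $\Pi_k=\prod_{j<k}m_j(X(t_j))\ge0$. By Itô's formula, every admissible control satisfies

$$E\,\Pi_kv_k(t_k,X(t_k))\ge E\,\Pi_kv_k(t_{k-1},X(t_{k-1})),$$

with equality for the policy $w$. Sum over $k$. We get $E\tilde\Phi\ge v_1(0,0)-O(\varepsilon)$ for all controls, and $E\tilde\Phi\le v_1(0,0)+O(\varepsilon)$ for $w$. This proves (i).

Finally assume (i), and let $n\ge2$. The systems (3.1) satisfy (A 2). So Theorems 2 and 3 give property (c) of Theorem 3. Fix $t$, and take two pasts and three futures which are conditionally independent under $P$ given $X(t)$. By (c), the three points (5.1) lie a.s. on a rising line. The law of such quintuples has full support, and the condition is closed. So (ii) holds. The case $n=1$ of this implication is proved in the next section.

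**§ 6. The one-dimensional case.** Let $n=1$, and assume (i) of Theorem 4. Paths on the line do meet, so we begin with futures which do not cross. The control of the variance takes the place of the second space direction.

**LEMMA 1.** *Let $q_{-1}\le q_0\le q_1$ be futures at $(t,x)$. For any two pasts at $(t,x)$, the three points $\Lambda(q_j)$ lie on a rising line.*

*Proof.* Passing to Bernstein polynomials, we may take the $q_j$ smooth. For a past $p$ at $(t,x)$, let $\gamma_p(y)$ equal $\Phi(pq_{-1})$, $\Phi(pq_0)$ and $\Phi(pq_1)$ on $y<-1$, $|y|\le1$ and $y>1$ respectively. Put $h_p(\tau,y)=E\gamma_p(y+B(1-\tau))$. Fix real numbers $e_1,e_2$, and put $\mathcal L=e_1\partial_y+e_2\partial_y^2$. Fix a smooth $\chi\ge0$ with compact support in $(0,1)$ and $\chi(1/2)>0$.

For small $\varepsilon$ and $\delta$ we define a system with $\Gamma=[-1,1]$ in three stages.

On $[0,t]$, let $\sigma=1$ and $\alpha(r,y)=\partial_y\log E\psi(y+B(t-r))$, where $\psi$ is smooth, positive, and constant outside a compact set. The law of $X|_{[0,t]}$ is Wiener measure weighted by a multiple of $\psi(X(t))$. Choose $\psi$ so that $|X(t)-x|\le\delta$ with probability at least $1-\delta$. The path $\tilde p(r)=X(r)-(r/t)(X(t)-x)$ is a Brownian bridge from $0$ to $x$, independent of $X(t)$.

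On $[t,t+\delta]$, choose the coefficients so that $\xi(\tau)=(X(t+\delta\tau)-x)/\sqrt\delta$ satisfies

$$d\xi=\varepsilon e_1\chi U\,d\tau+(1+2\varepsilon e_2\chi U)^{1/2}d\tilde B,$$

where $\tilde B$ is the rescaled Brownian motion.

On $[t+\delta,T]$, let $l_1<l_3<l_5$ be the curves $q_j(r-\delta)+2j\sqrt\delta$, and let $l_2,l_4$ lie midway between them. Let $\sigma=1$ and

$$\alpha(r,y)=-R\prod_{i=1}^5\arctan(y-l_i(r)).$$

The last drift points towards the nearest of $l_1,l_3,l_5$. Consider a bounded strip around one of these curves which keeps away from $l_2$ and $l_4$. The probability of leaving it tends to $0$ as $R\to\infty$, uniformly for starting points in a compact part of its interior. The curves $l_2,l_4$ start at $x\mp\sqrt\delta$. The laws of $\xi(1)$ are tight, and they have uniformly bounded densities because $\chi$ vanishes near $1$.

So we can choose $R=R(\delta)$ such that $\|X-\tilde pq_j\|\to0$ in probability as $\delta\to0$, uniformly in the control. Here $j=-1,0,1$ according as $\xi(1)<-1$, $|\xi(1)|\le1$ or $\xi(1)>1$. Thus $E\Phi(X)=E\gamma_{\tilde p}(\xi(1))+o(1)$, and Itô's formula gives

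$$E\Phi(X)=Eh_{\tilde p}(0,\xi(0))+\varepsilon E\int_0^1\chi U\,\mathcal Lh_{\tilde p}(\tau,\xi(\tau))\,d\tau+o(1).\tag{6.1}$$

The first term on the right does not depend on the control.

This system satisfies (A 2), except that $\alpha$ may jump at the times $t$ and $t+\delta$. Cutting $\alpha$ off smoothly near these times changes all expected costs by arbitrarily little, by Girsanov's theorem. So by (i) its gap is zero.

On the line, the martingale problem is well posed for bounded Borel coefficients with $\inf\sigma>0$ [19, Exercise 7.3.3]. So the response to a Markovian policy is a Markov process, and $\tilde p$ is independent of $(\xi,U)$ in the second stage. Also, for every control, $\xi(\tau)-\xi(0)-\tilde B(\tau)=O(\varepsilon)$ in $L^2$, and $\xi(0)\to0$ in probability. On the support of $\chi$, the functions $\mathcal Lh_p$ are uniformly bounded and uniformly Lipschitz in $y$.

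Let $\bar E$ denote the average in $p$ over the law of the bridge. Up to an error $O(\varepsilon)+o(1)$, the expected integral in (6.1) is therefore at least

$$-E\int_0^1\chi\,\big|\bar E\,\mathcal Lh_p(\tau,\tilde B(\tau))\big|\,d\tau$$

for every Markovian policy. For the admissible control $U=-\operatorname{sgn}\mathcal Lh_{\tilde p}(\tau,\tilde B(\tau))$ it equals, up to the same error,

$$-E\int_0^1\chi\,\bar E\,\big|\mathcal Lh_p(\tau,\tilde B(\tau))\big|\,d\tau.$$

Let $\delta\to0$ and then $\varepsilon\to0$. Since the gap is zero, the two displayed quantities are equal. By continuity and the full support of the bridge, $\mathcal Lh_p(1/2,0)$ does not take both signs as $p$ varies.

Let $d_1(p),d_2(p)$ be the jumps of $\gamma_p$ at $-1$ and $1$. At $(1/2,0)$, the derivatives $\partial_yh_p$ and $\partial_y^2h_p$ are fixed positive multiples of $d_1+d_2$ and $d_2-d_1$. Since $e_1,e_2$ are arbitrary, no linear form takes both signs on the vectors $(d_1(p),d_2(p))$. So these vectors lie on one ray, and the lemma follows.

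**LEMMA 2.** *Let $q,q',\bar q$ be futures at $(t,x)$ with $\bar q\ge q\vee q'$. Suppose that $[t,T]$ is divided into $N$ intervals, on each of which $q\le q'$ or $q\ge q'$, and that $q=q'$ at the interior division points. Then, for any two pasts $p,p'$, the points $\Lambda(q),\Lambda(q'),\Lambda(\bar q)$ are collinear.*

*Proof.* For $N=1$ this is contained in Lemma 1. We argue by induction on $N$, for all $(t,x)$ at once. Put $\Lambda_0=\Lambda-\Lambda(\bar q)$, and suppose that $\Lambda_0(q)$ and $\Lambda_0(q')$ are linearly independent. By Lemma 1, each of $\Lambda_0(q\wedge q')$ and $\Lambda_0(q\vee q')$ is parallel to both. So both vanish.

Cut the two futures at the first interior division point, writing $q=ac$ and $q'=a'c'$. We may suppose $a\le a'$. Let $\mathcal F$ be the family of paths $c+\theta(c'-c)$, where $\theta\in[0,1]$ is constant on each of the remaining $N-1$ intervals. It is connected and contains $c$, $c'$, $c\wedge c'$ and $c\vee c'$. The induction hypothesis applies to any two of its members, with upper path $c\vee c'$.

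Hence any two of the four functions

$$d\mapsto\Phi(pad),\ \ \Phi(p'ad),\ \ \Phi(pa'd),\ \ \Phi(p'a'd)$$

map $\mathcal F$ into a line. So all four are affine functions of one continuous function $\Psi$ on $\mathcal F$. It follows that

$$\Lambda_0(ad)=\big(\Psi(d)-\Psi(c\wedge c')\big)\mathbf m,\qquad\Lambda_0(a'd)=\big(\Psi(d)-\Psi(c\vee c')\big)\mathbf m',$$

where the vectors $\mathbf m,\mathbf m'$ are linearly independent by our supposition.

Since $ad\le a'd\le\bar q$, the two left sides are parallel by Lemma 1. So for each $d$ one of the two scalar factors vanishes. Thus $\Psi$ takes at most two values, and it is constant because $\mathcal F$ is connected. Then $\Lambda_0(q)=0$, which is a contradiction.

*End of the proof of Theorem 4.* Take three polygonal futures, and let $\bar q$ be their maximum. By Lemma 2, the three vectors $\Lambda(q)-\Lambda(\bar q)$ are pairwise parallel. By density, the whole range of $\Lambda$ lies on a line. Suppose that $\Lambda$ is not constant. Any two futures have a common upper bound, so $\Lambda$ takes different values on some ordered pair. By Lemma 1 the line is rising. This proves (ii) and completes the proof of Theorem 4.

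EXAMPLE. Let $n=1$, and take a system satisfying (A 2) in which $\sigma$ does not depend on $u$. Let $w(t,x)$ be a Borel minimizer of $\alpha(t,x,\cdot)$. The resulting drift is Lipschitz in $x$. By the comparison theorem [10], the response to $w$ lies below every other response driven by the same Brownian motion. So $w$ is optimal for every bounded Borel cost which is non-decreasing in the path. In particular it is optimal for

$$\Phi(X)=\arctan\max_{0\le t\le T}X(t).$$

Now take pasts $p,p'$ at $(t,0)$ with maxima $1$ and $2$, and futures with maxima $1$, $2$ and $3$. The points (5.1) are

$$(\arctan1,\arctan2),\qquad(\arctan2,\arctan2),\qquad(\arctan3,\arctan3).$$

They are not collinear, so $\Phi$ is not recursive. By the support argument at the end of § 5, it does not have the properties (a)–(c) of Theorem 3 either. Thus the assumption $n\ge2$ cannot be removed from Theorem 2, and for $n=1$ the control of the variance cannot be removed from Theorem 4.
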